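# On the predictive tendency of Hilbertian principal components: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Jones and Artemiou (2020) computed the probability that a response is more strongly correlated with one principal component of a Hilbertian predictor than with a later one. They gave one formula for a spherical regression vector and another for an elliptical one. We derive both from a single observation: the event occurs exactly when a uniformly random line separates two fixed vectors in the plane. No Hilbert-valued regression lemma, theorem on Cauchy ratios or addition of arctangents is needed. In their manuscript the elliptical formula has a ratio inverted. We give a counterexample to that version and prove the corrected formula without strengthening the hypotheses.

**Keywords** conditional independence · Hilbertian random variables · principal components regression · elliptical distributions · Sheppard's formula

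## 1 Introduction

When a predictor has many coordinates, or is a curve, it is usual to compress it before fitting a regression. *Principal components regression* keeps the directions of largest variance. The response plays no part in this choice, so the discarded directions may be the informative ones. Cook (2007) recounts the debate over this objection.

B. Li (2007) suggested that the method works on average: if the covariance and the regression vector are drawn independently, the first component should tend to be the one most correlated with the response. Artemiou and Li (2009) proved a pairwise form of this for linear regression. Ni (2011) found the exact probability, and Artemiou and Li (2013) extended it to the conditional independence model. Jones and Artemiou (2020), henceforth JA, treated predictors in a Hilbert space and allowed an elliptical regression vector. Further work includes the kernel versions of Jones, Artemiou and Li (2020) and Jones and Artemiou (2021), and the thesis of Jones (2023).

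This paper gives one short proof of the two main results of JA, their Theorems 5 and 6. Its ingredients are classical.

- The covariance identity behind Lemma 1 goes back to Brillinger (1983) and Li and Duan (1989). In finite dimensions it also underlies Artemiou and Li (2013).
- Comparing two variables through their sum and difference is the device of Pitman (1939) and Morgan (1939).
- Expressing the probability of opposite signs as an angle is due to Sheppard (1899). See Goemans and Williamson (1995) for the geometric form, and Lindskog et al. (2003) for elliptical laws.

Our contribution is to combine these so that the constants in JA's formula appear directly, as an inner product and a determinant. We prove each ingredient in the form we use.

Section 2 recalls the results of JA. Section 3 states two lemmas and the theorems, and Section 4 compares the proofs. Appendix A contains definitions and Appendix B the proofs.

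*Remark 1* Throughout, $\mathcal H$ is a real separable Hilbert space of finite or infinite dimension. The predictor $X$ and the regression vector $g$ are random elements of $\mathcal H$, and the response $Y$ is real. The covariance operator $\Gamma$ may be random. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and its orthonormal eigenvectors $\phi_k$ are chosen as measurable functions of $\Gamma$. We write
$$U=\langle g,X\rangle,\qquad g_k=\langle\phi_k,g\rangle,\qquad \rho_k=\operatorname{Corr}^2\bigl(Y,\langle\phi_k,X\rangle\mid g,\Gamma\bigr).$$
We fix $i<j$ with $\lambda_j>0$ and put $r=\sqrt{\lambda_i/\lambda_j}$. References to JA follow the authors' manuscript, which may differ from the journal text.

## 2 Review of previous results

Both theorems of JA concern the following model.

**Assumption 1**

1. $Y\perp\!\!\!\perp X\mid(U,g,\Gamma)$.
2. *Almost surely,* $\operatorname{Var}(Y\mid g,\Gamma)<\infty$ *and* $\operatorname{Cov}(Y,U\mid g,\Gamma)\neq0$.
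3. *Almost surely,* $\mathbb E(X\mid\Gamma)=0$ *and* $\operatorname{Var}(X\mid\Gamma)=\Gamma$.
4. $g\perp\!\!\!\perp(X,\Gamma)$.
5. *For each* $f\in\mathcal H$, $\mathbb E(\langle f,X\rangle\mid U,g,\Gamma)=\alpha U$, *where* $\alpha$ *may depend on* $f$, $g$ *and* $\Gamma$.

To this they add one of two symmetry conditions.

**Assumption 2** *Every initial segment $(g_1,\dots,g_n)$ is spherically distributed.*

**Assumption 3** *The vector $g$ is elliptically distributed about the origin, with scatter operator $\Psi$.*

Under Assumptions 1 and 2, their Theorem 5 gives $\frac2\pi\arctan r$ as the probability that $\rho_i>\rho_j$. Under Assumptions 1 and 3, their Theorem 6 gives the probability that $\rho_i\ge\rho_j$ as
$$\frac2\pi\arctan\left(\frac{d_1}{d_2+\sqrt{d_1^2+d_2^2}}\right),\qquad d_1=2\gamma r,\quad d_2=\kappa^2+\gamma^2-r^2. \tag{1}$$
Here $\kappa$ and $\gamma>0$ are the location and scale of a Cauchy-distributed ratio of $g_i$ and $g_j$, obtained from Arnold and Brockett (1992).

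Three points about these statements need to be settled.

*Conditioning.* When $\Gamma$ is random, so in general are the formulas. They must then be read as probabilities given $\Gamma$. We prove this version, which contains the unconditional statement whenever the formula is non-random.

*The parameters.* JA define $\kappa$ and $\gamma$ by writing the pair of coefficients as a triangular matrix times a spherical vector. This presupposes that the pair is centred at the origin, and a positive finite scale presupposes that it is not confined to a line. We state both requirements explicitly.

*The ratio.* JA take the parameters of $g_i/g_j$. The correct ratio is $g_j/g_i$, and Example 1 shows that their Theorem 6 is false without this change. The inversion enters in the last display of their proof of Theorem 5, where it is harmless.

## 3 Main Results

The first lemma reduces the comparison of correlations to a comparison of two coefficients of $g$.

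**Lemma 1** *Under Assumption 1, almost surely, the $g_k$ are not all zero and*
$$\rho_k=c\,\lambda_kg_k^2\qquad\text{whenever }\lambda_k>0,$$
*where $c=c(g,\Gamma)>0$ does not depend on $k$.*

The second lemma makes that comparison. Its hypothesis covers both kinds of symmetry.

**Lemma 2** *Let $\xi_1,\xi_2,\dots$ be a finite or infinite sequence of real random variables which, almost surely, are not all zero. Suppose that the law of a finite sum $\sum_ka_k\xi_k$ depends on $a$ only through a non-negative quadratic form $q(a)=\sum_{k,l}s_{kl}a_ka_l$, where $s_{kl}=s_{lk}$. Suppose also that $s_{ii}s_{jj}>s_{ij}^2$, and put*
$$\kappa=\frac{s_{ij}}{s_{ii}},\qquad\gamma=\frac{\sqrt{s_{ii}s_{jj}-s_{ij}^2}}{s_{ii}}. \tag{2}$$
*Then, for every constant $r>0$,*
$$\mathbb P(|\xi_j|<r|\xi_i|)=\mathbb P(|\xi_j|\le r|\xi_i|)=\theta/\pi,$$
*where $\theta\in(0,\pi)$ is the angle between $u=(\kappa+r,\gamma)$ and $v=(\kappa-r,\gamma)$.*

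Theorems 1 and 2 below are Theorems 5 and 6 of JA, the latter with the ratio corrected.

**Theorem 1** *Suppose:*

1. *Assumption 1 holds;*
2. *Assumption 2 holds conditionally on $\Gamma$.*

*Then, almost surely,*
$$\mathbb P(\rho_i>\rho_j\mid\Gamma)=\frac2\pi\arctan\sqrt{\frac{\lambda_i}{\lambda_j}}.$$
*If instead Assumption 2 holds unconditionally and $\lambda_i/\lambda_j$ is non-random, the same formula gives $\mathbb P(\rho_i>\rho_j)$.*

**Theorem 2** *Suppose:*

1. *Assumptions 1 and 3 hold;*
2. *the numbers $s_{kl}=\langle\phi_k,\Psi\phi_l\rangle$ satisfy $s_{ii}s_{jj}>s_{ij}^2$ almost surely.*

*Define $\kappa$ and $\gamma$ by (2); given $\Gamma$, they are the Cauchy location and scale of $g_j/g_i$. Then, almost surely,*
$$\mathbb P(\rho_i\ge\rho_j\mid\Gamma)=\mathbb P(\rho_i>\rho_j\mid\Gamma)=\frac2\pi\arctan\left(\frac{d_1}{d_2+\sqrt{d_1^2+d_2^2}}\right),$$
*with $d_1,d_2$ as in (1). This probability exceeds $1/2$ if and only if $\lambda_is_{ii}>\lambda_js_{jj}$.*

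The last condition replaces Equation 4 of JA. The following example shows that the correction matters.

**Example 1** Fix $\Gamma$ with $\lambda_i>\lambda_j>0$. Let $X$ and $g$ be independent centred Gaussian elements, both with covariance $\Gamma$, and let $Y=\langle g,X\rangle$. Assumptions 1 and 3 hold. Direct calculation shows that $\rho_k$ is proportional to $\lambda_kg_k^2=\lambda_k^2N_k^2$, where the $N_k$ are independent standard normal variables. Hence
$$\mathbb P(\rho_i\ge\rho_j)=\frac2\pi\arctan\frac{\lambda_i}{\lambda_j}>\frac12.$$
This agrees with Theorem 2, in which $\kappa=0$ and $\gamma=1/r$. The parameters of $g_i/g_j$ are instead $\kappa=0$ and $\gamma=r$, for which (1) equals $1/2$.

JA's simulation takes $X$ and $g$ to be standard Brownian motions on $[0,1]$. There $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$, so the probability exceeds $1/2$ for every pair $i<j$. For the first two components it is $\frac2\pi\arctan9\approx0.93$.

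*Remark 2* The correction loses no valid case. The proof of Theorem 2 shows that (1) equals $\theta/\pi$, where
$$\cot\theta=\frac{d_2}{d_1}=\frac{s_{jj}-r^2s_{ii}}{2r\sqrt{s_{ii}s_{jj}-s_{ij}^2}}.$$
Using $g_i/g_j$ interchanges $s_{ii}$ and $s_{jj}$ in this expression. The uncorrected formula is therefore right exactly when $s_{ii}=s_{jj}$, and it then coincides with Theorem 2.

*Remark 3* Assumptions 1 and 2 are incompatible in infinite dimensions. Under Assumption 2 the $g_k$ are identically distributed, while $g_k\to0$ by Bessel's inequality. So they all vanish almost surely, contrary to Lemma 1. Our proof of Theorem 1 does not use this fact, and it covers the finite-dimensional case, where the theorem has content. In infinite dimensions, Theorem 2 gives the value $\frac2\pi\arctan r$ whenever $s_{ii}=s_{jj}>0$ and $s_{ij}=0$.

## 4 Discussion

The table shows what replaces each stage of JA's argument.

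| Stage | JA | Here |
|---|---|---|
| Correlations | A Hilbert-valued regression lemma adapted from Dauxois et al. (2001), then a chain of covariance identities | One scalar conditional mean, multiplied by $Y$ and by $U$ |
| Symmetry of the coefficients | Passage to $\ell^2$ and a theorem of Y. Li (2007) | Substitution in the definition |
| Probability | Two theorems of Arnold and Brockett (1992) and the Cauchy distribution function | The length of two arcs |
| Closed form | Addition of arctangents modulo $\pi$, then a half-angle identity | An inner product and a determinant, then a half-angle identity |

The addition of arctangents changes branch when $d_2<0$, which is the case of interest. The angle $\theta$ needs no such case distinction. Our proof also checks that $(g_i,g_j)$ has no atom at the origin. The Cauchy argument needs this too, but JA do not verify it.

The later work of Jones, Artemiou and Li (2020) also proceeds through the Cauchy distribution. We know of no earlier proof along the present lines, although our comparison with the work after JA rests on its abstracts. For Gaussian pairs, the probability in Lemma 2 is known; Cros et al. (2020), for example, obtain it as a sum of two arctangents.

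## A Essential Definitions

Conditional moments are taken under regular conditional distributions, so no unconditional moments are required. For background on Hilbertian random variables, see Hsing and Eubank (2015).

**Definition 1** A centred random element $X$ has *covariance operator* $\Gamma$ if $\mathbb E(\langle f,X\rangle\langle f',X\rangle)=\langle f,\Gamma f'\rangle$ for all $f,f'\in\mathcal H$. As in JA, $\Gamma$ is compact, so that $\Gamma f=\sum_k\lambda_k\langle\phi_k,f\rangle\phi_k$.

**Definition 2** A random vector is *spherically distributed* if its law is invariant under every orthogonal transformation.

**Definition 3** A random element $g$ is *elliptically distributed about the origin* if its characteristic function has the form $f\mapsto\varphi(\langle f,\Psi f\rangle)$. The *scatter operator* $\Psi$ is self-adjoint, non-negative definite and nuclear.

Besides Fubini's theorem and the basic rules of conditioning, we use two textbook facts. The law of a random vector is determined by the laws of its linear functionals (Cramér–Wold). The only rotation-invariant probability measure on the circle is the uniform one.

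## B Proofs

**Proof (Lemma 1)** A star denotes conditioning on $(g,\Gamma)$. By conditions 3 and 4, $X$ has mean zero and covariance $\Gamma$ under this conditioning. By condition 2 and the Cauchy–Schwarz inequality, $\operatorname{Var}_*Y$ and $\operatorname{Var}_*U$ are positive. Since $\operatorname{Var}_*U=\sum_k\lambda_kg_k^2$, some $g_k$ is nonzero.

Fix $f\in\mathcal H$. Conditions 1 and 5 give $\mathbb E(\langle f,X\rangle\mid Y,U,g,\Gamma)=\alpha U$. Multiply this by $Y$, and separately by $U$, and apply $\mathbb E_*$:
$$\operatorname{Cov}_*(Y,\langle f,X\rangle)=\alpha\operatorname{Cov}_*(Y,U),\qquad\langle f,\Gamma g\rangle=\alpha\operatorname{Var}_*U.$$
Eliminating $\alpha$,
$$\operatorname{Cov}_*(Y,\langle f,X\rangle)=b\,\langle f,\Gamma g\rangle,\qquad b=\frac{\operatorname{Cov}_*(Y,U)}{\operatorname{Var}_*U}\ne0.$$
Both sides are continuous in $f$ and $\mathcal H$ is separable, so almost surely this holds for all $f$ at once. Taking $f=\phi_k$ gives
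$$\rho_k=\frac{(b\lambda_kg_k)^2}{\lambda_k\operatorname{Var}_*Y}=\frac{b^2}{\operatorname{Var}_*Y}\,\lambda_kg_k^2.\qquad\square$$

**Proof (Lemma 2)** We first show that $\xi_i\neq0$ almost surely. Put $T_n=(\xi_1,\dots,\xi_n)$. For $a\in\mathbb R^n$, the variable $a\cdot T_n$ has the law of $\sqrt{q(a)/s_{ii}}\,\xi_i$, so $\mathbb P(\xi_i=0)\le\mathbb P(a\cdot T_n=0)$. Integrate over $a\in[0,1]^n$. A nonzero vector is orthogonal only to a null set of $a$, so Fubini's theorem gives $\mathbb P(\xi_i=0)\le\mathbb P(T_n=0)$. The right side decreases to zero as $n$ runs through the indices.

Now define $W=(W_1,W_2)$ by
$$\xi_i=W_1,\qquad\xi_j=\kappa W_1+\gamma W_2. \tag{3}$$
If $a_i\xi_i+a_j\xi_j$ is written as $t\cdot W$, then $t=(a_i+\kappa a_j,\gamma a_j)$, and (2) gives $q(a)=s_{ii}|t|^2$. The law of $t\cdot W$ thus depends only on $|t|$, so $W$ is spherically distributed by Cramér–Wold. As $W\ne0$ almost surely, its direction is uniform on the circle.

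Finally,
$$\xi_j^2-r^2\xi_i^2=(\xi_j+r\xi_i)(\xi_j-r\xi_i)=(u\cdot W)(v\cdot W).$$
This is negative exactly when the line through the origin perpendicular to $W$ strictly separates $u$ from $v$. The directions of $W$ for which that happens form two opposite arcs, each of length $\theta$, and the product vanishes only at their four endpoints. Both probabilities are therefore $2\theta/2\pi$. $\square$

**Proof (Theorem 1)** By Lemma 1, $\rho_i>\rho_j$ is equivalent to $|g_j|<r|g_i|$. Work under $\mathbb P(\cdot\mid\Gamma)$ for the first assertion and under $\mathbb P$ for the second; in each case $r$ is constant. By Assumption 2, the law of $\sum_ka_kg_k$ depends only on $\sum_ka_k^2$. So Lemma 2 applies to $\xi_k=g_k$, with $\kappa=0$ and $\gamma=1$. The angle between $(r,1)$ and $(-r,1)$ is $2\arctan r$. $\square$

**Proof (Theorem 2)** Condition on $\Gamma$, which fixes $r$ and the $\phi_k$ and leaves the law of $g$ unchanged. The characteristic function of $\sum_ka_kg_k=\langle\sum_ka_k\phi_k,g\rangle$ is $\tau\mapsto\varphi(\tau^2\sum_{k,l}s_{kl}a_ka_l)$. So Lemmas 1 and 2 show that both probabilities equal $\theta/\pi$. Moreover,
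$$|u||v|\cos\theta=u\cdot v=\kappa^2+\gamma^2-r^2=d_2,\qquad|u||v|\sin\theta=\det(u,v)=2\gamma r=d_1.$$
Hence
$$\tan\frac\theta2=\frac{\sin\theta}{1+\cos\theta}=\frac{d_1}{d_2+\sqrt{d_1^2+d_2^2}},$$
which is the stated formula because $0<\theta/2<\pi/2$. The probability exceeds $1/2$ exactly when $d_2<0$, and $d_2=s_{jj}/s_{ii}-\lambda_i/\lambda_j$.

To identify the parameters, note from (3) that $g_j/g_i=\kappa+\gamma W_2/W_1$. Here $W_2/W_1$ is the tangent of a uniform angle, that is, a standard Cauchy variable. $\square$
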